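# Maximal Information Divergence from Multinomial Distributions via a Pointwise Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juríček [6] determined the maximum and all maximizers of the information divergence from the family of multinomial distributions with $n\ge2$ trials and $d\ge2$ outcomes. This note gives a short, self-contained proof of his whole theorem. Every probability measure on the frequency vectors is shown to be at most $d^{n-1}$ times one explicit multinomial distribution, point by point. The maximizers are read off from the case of equality. The only tool is the inequality of arithmetic and geometric means.

*Key words and phrases.* Information divergence, multinomial distribution, information projection, AM–GM inequality.

## 1. Introduction

For a probability measure (pm) $P$ on a finite set $Z$, write $\mathsf s(P)=\{z:P(z)>0\}$. Its *information divergence* from a pm $Q$ is

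$$D(P\|Q)=\sum_{z\in\mathsf s(P)}P(z)\ln\frac{P(z)}{Q(z)},$$

read as $+\infty$ when $Q$ vanishes somewhere on $\mathsf s(P)$. For a closed family $\mathscr F$ of pm's, put $D(P\|\mathscr F)=\inf_{Q\in\mathscr F}D(P\|Q)$. A member of $\mathscr F$ attaining the infimum is a *projection* (generalized rI-projection) of $P$.

Ay [2] posed the problem of maximizing the divergence from an exponential family. Matúš [8] solved it for the binomial family. Juríček [6] solved it for the multinomial family, by reduction to the description by Ay and Knauf [3, Corollary 4.10] of the maximizers of multi-information. Montúfar, Rauh and Ay [10, Section 3.1] gave a brief version of this reduction for the maximal value, and derived that description from a theorem on partition models. Alexandr and Hoşten [1] revisited the multinomial family and extended the results to box models.

The arguments of [6] and [10] pass from frequencies to exchangeable sequences and invoke the solution of a second maximization problem. The proof below works directly with frequencies and uses no result of the cited papers. Section 5 compares the approaches.

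### 1.1 Formulation of the main result

Fix integers $n,d\ge2$. Let $[d]=\{1,\dots,d\}$, let $e^1,\dots,e^d$ be the standard basis of $\mathbb R^d$, and let

$$Z=\{z\in\{0,\dots,n\}^d: z_1+\dots+z_d=n\}.$$

The *multinomial family* $\overline{\mathscr M}_{n,d}$ consists of the pm's

$$q_p(z)=\binom nz\prod_{j=1}^d p_j^{z_j},\qquad \binom nz=\frac{n!}{z_1!\cdots z_d!},\qquad z\in Z,$$

where $p$ runs through all pm's on $[d]$ and $0^0=1$. Put $u=(\frac1d,\dots,\frac1d)$, and let $\delta_z$ be the unit mass at $z$.

**Theorem 1.1** (Juríček [6, Theorem 1.1]). *Let $n,d\ge2$, and consider $D(\cdot\|\overline{\mathscr M}_{n,d})$ on the set of all pm's on $Z$.*

(i) *Its maximum is $(n-1)\ln d$.*

(ii) *Each maximizer has exactly one projection, namely $\mu=q_u$, given by $\mu(z)=\binom nz d^{-n}$.*

(iii) *For $n>2$, the only maximizer is $\frac1d\sum_{j=1}^d\delta_{ne^j}$.*

(iv) *For $n=2$, the maximizers are exactly the pm's $\frac1d\sum_{j=1}^d\delta_{e^j+e^{\pi(j)}}$, where $\pi$ is a permutation of $[d]$ with $\pi=\pi^{-1}$.*

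Section 2 establishes the pointwise bound, and Section 3 deduces the theorem.

## 2. Preliminaries

The AM–GM inequality states that the geometric mean of finitely many nonnegative numbers is at most their arithmetic mean, with equality exactly when all the numbers coincide.

To a pm $P$ on $Z$ attach two pm's on $[d]$:

$$m=\frac1n\sum_{z\in Z}P(z)\,z,\qquad r=\frac{m+(n-1)u}{n}.$$

Since $\frac{z_j}{n}\binom nz=\binom{n-1}{z-e^j}$ whenever $z_j>0$,

$$m_j=\sum_{z\in\mathsf s(P):\,z_j>0}\binom{n-1}{z-e^j}\,\frac{P(z)}{\binom nz},\qquad j\in[d]. \tag{1}$$

The coefficients $\binom{n-1}{z-e^j}$ are positive integers.

**Lemma 2.1** (Pointwise bound). *Every pm $P$ on $Z$ satisfies $P\le d^{n-1}q_r$. If equality holds at all points of $\mathsf s(P)$, then*

$$m=u\qquad\text{and}\qquad P(z)=\frac1d\binom nz\quad\text{for all } z\in\mathsf s(P). \tag{2}$$

*Proof.* Let $z\in\mathsf s(P)$. For each $j$ with $z_j>0$,

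$$\frac{P(z)}{\binom nz}\;\le\; m_j\;\le\; d^{n-1}r_j^{\,n}. \tag{3}$$

The first inequality follows from (1). The second is AM–GM for the $n$ numbers $m_j,\frac1d,\dots,\frac1d$. Raise (3) to the power $z_j/n$ and multiply over these $j$. The exponents sum to $1$, so $P(z)\le d^{n-1}q_r(z)$.

Equality at $z$ forces equality throughout (3), hence $P(z)/\binom nz=m_j=\frac1d$, for each $j$ with $z_j>0$. If this happens for all $z\in\mathsf s(P)$, then every nonzero $m_j$ equals $\frac1d$. The $m_j$ sum to $1$, so $m=u$. □

## 3. Proof of Theorem 1.1

*The bound and when it is attained.* By Lemma 2.1, every pm $P$ satisfies

$$D(P\|\overline{\mathscr M}_{n,d})\le D(P\|q_r)\le(n-1)\ln d,$$

and equality throughout implies (2).

Conversely, assume (2). If some $p_j=0$, then $D(P\|q_p)=+\infty$ because $m_j>0$. Otherwise AM–GM gives

$$D(P\|q_p)=-\ln d-n\sum_{j=1}^d m_j\ln p_j=-\ln d-n\ln\sqrt[d]{p_1\cdots p_d}\;\ge\;(n-1)\ln d,$$

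with equality exactly for $p=u$. Thus the bound is attained precisely by the solutions of (2), and each of them has $\mu$ as its only projection. All four assertions follow once these solutions are shown to be the pm's listed in (iii) and (iv).

*The solutions of (2).* Under (2), identity (1) becomes

$$1=\sum_{z\in\mathsf s(P):\,z_j>0}\binom{n-1}{z-e^j},\qquad j\in[d].$$

This sum of positive integers must consist of a single term, equal to $1$. So exactly one point $z^j\in\mathsf s(P)$ has a positive $j$-th coordinate. A multinomial coefficient counts the words with given letter frequencies, so it equals $1$ only if all letters are the same. Hence

$$z^j=e^j+(n-1)e^{\pi(j)}\quad\text{for some }\pi(j)\in[d].$$

The $\pi(j)$-th coordinate of $z^j$ is positive, so $z^j=z^{\pi(j)}$ by uniqueness. This equation reads

$$e^j+(n-2)\,e^{\pi(j)}=(n-1)\,e^{\pi(\pi(j))}.$$

The right side has only one nonzero coordinate. Therefore $\pi(\pi(j))=j$, and also $\pi(j)=j$ if $n>2$.

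Every point of $\mathsf s(P)$ is one of the $z^j$. By (2), its mass is $\frac1d$ if $\pi(j)=j$, and $\frac2d$ if $\pi(j)\ne j$ (in which case $n=2$). Hence $P=\frac1d\sum_j\delta_{z^j}$, as listed in (iii) or (iv).

Conversely, each listed pm has these same masses, and $m=\frac1{nd}\sum_j\bigl(e^j+(n-1)e^{\pi(j)}\bigr)=u$, where $\pi$ is the identity in (iii). So it satisfies (2). □

## 4. Examples

Table 1 illustrates Lemma 2.1 for $n=d=2$, where the bound on $P/q_r$ is $2$. The last two rows are the maximizers.

**Table 1.** The pointwise bound for $n=d=2$.

| $P$ | $m$ | $r$ | $P/q_r$ on $\mathsf s(P)$ |
|---|---|---|---|
| $\delta_{20}$ | $(1,0)$ | $(\frac34,\frac14)$ | $\frac{16}9$ |
| $\frac34\delta_{20}+\frac14\delta_{02}$ | $(\frac34,\frac14)$ | $(\frac58,\frac38)$ | $\frac{48}{25},\ \frac{16}9$ |
| $\frac12\delta_{20}+\frac12\delta_{02}$ | $u$ | $u$ | $2,\ 2$ |
| $\delta_{11}$ | $u$ | $u$ | $2$ |

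The maximum likelihood parameter $m$ cannot replace $r$ in the lemma. For $P=(1-\varepsilon)\delta_{ne^1}+\varepsilon\delta_{ne^2}$, the ratio $P(ne^2)/q_m(ne^2)=\varepsilon^{1-n}$ is unbounded as $\varepsilon\to0$.

## 5. Discussion

The proof in [6] has four stages:

1. It identifies pm's on $Z$ with exchangeable pm's on $[d]^n$, preserving divergence.
2. It shows that projection onto product measures preserves exchangeability, using the existence and uniqueness of generalized rI-projections.
3. It quotes the classification of the maximizers of multi-information, obtained in [3] from the chain rule for entropy and in [10] from partition models.
4. It selects the exchangeable maximizers and maps them back to $Z$.

For the upper bound, that route can be condensed to $nH(X_1)-H(X_1,\dots,X_n)\le(n-1)\ln d$ for an exchangeable sequence, where $H$ is Shannon entropy. The full theorem then still needs the passage to sequences, the entropy formula for the divergence, the equality cases of two entropy inequalities, and stage 4.

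Here, line (3) and the first part of Section 3 do the work of stages 1–3. No second state space, group action or entropy is introduced, and a projection is computed only for the maximizers. The single identity (1) yields both the bound and the list of maximizers, including the distinction between $n=2$ and $n>2$.

Several ingredients have precedents. The first inequality in (3) is a pointwise counterpart of $H(X_1)\le H(X_1,\dots,X_n)$, which underlies [3, Lemma 4.1]. Mixing $m$ with $u$ is the familiar additive smoothing of an estimate. Condition (2) makes a maximizer proportional to its projection on its own support, a known general property [2], [9]. Pointwise domination by *mixtures* of i.i.d. laws is an established device in de Finetti theory [4], [11]. I have not found in the literature the domination by a single multinomial distribution in Lemma 2.1, or its use for this problem.

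The pointwise bound also extends Theorem 1.1, unchanged, to the Rényi divergences [5] of order $1<\alpha<\infty$,

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_{z\in\mathsf s(P)}P(z)\Bigl(\frac{P(z)}{Q(z)}\Bigr)^{\alpha-1}.$$

Indeed, Lemma 2.1 gives $D_\alpha(P\|q_r)\le(n-1)\ln d$, with equality only under (2). Under (2), $P=d^{n-1}\mu$ on $\mathsf s(P)$, so $D_\alpha(P\|\mu)=(n-1)\ln d$. For $p\ne u$, Jensen's inequality and Section 3 give $D_\alpha(P\|q_p)\ge D(P\|q_p)>(n-1)\ln d$. For two variables and the family of all product measures, the analogous upper bound appears in Lapidoth and Pfister [7, Theorem 1].
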